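\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\sign}{sign}

\title{Multiplayer Information Asymmetric Contextual Bandits\\ with Adversarial Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single bandit learner can compete with the best of $N$ policies without any statistical assumption on the rewards. We ask whether a team can do the same under \emph{information asymmetry} \cite{chang2021,chang2025}: the reward depends on the joint action, nobody sees the actions of the others, and each player sees only its own noisy copy of the reward. We show that it can. With a shared random seed and no communication, $m$ players achieve regret $\sqrt{NT}\,\mathrm{polylog}(mT)$ against every oblivious sequence of contexts and reward functions, even when the contexts are private. In particular, with $K$ actions per player and no contexts, the minimax regret is $\widetilde\Theta(\sqrt{K^mT})$, which is the centralized rate. We also prove that with private contexts, regret $\Omega(\sqrt{NT})$ is unavoidable already for two players with two actions each, whereas a centralized learner pays $O(\sqrt{T\log N})$.
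\end{abstract}

\section{Introduction}

In the multi-armed bandit problem a learner repeatedly chooses an action and observes the reward of that action only. Its performance over $T$ rounds is measured by its \emph{regret} against the best action or policy. A basic result of the field is that stationarity is not needed: with $N$ actions, regret $\widetilde O(\sqrt{NT})$ is achievable even when an adversary chooses the rewards \cite{auer2002}.

Information asymmetric bandits \cite{chang2021,chang2023} replace the learner by a team. The reward is determined by the joint action, and the players cannot communicate. In the hardest version they see neither each other's actions nor each other's rewards. Chang and Lu \cite{chang2025} added contexts to this model. The main question of this line of work is how much regret the asymmetry costs. The available answers have three restrictions.
\begin{enumerate}[label=(\arabic*)]
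\item The reward model is fixed in time. The players come to agree because their estimates converge to the same limit. Adversarial and non-stationary rewards are listed as an open direction in \cite{feng2026}.
\item When rewards are private, the contexts are drawn from a bounded density, so that near-ties are rare. It is argued in \cite{chang2025} that an adversary who creates near-ties can keep the players miscoordinated.
\item Every player sees the same context. In team decision theory \cite{marschak1972}, by contrast, each member acts on a signal of its own.
\end{enumerate}
We remove all three restrictions for an arbitrary finite class of policies. We assume that the adversary is oblivious, and that the strategy on which the players agree beforehand may include a random seed.

\paragraph{Our Contribution}
Our main result, Theorem~\ref{thm:main}, is an algorithm whose regret against any class of $N$ joint policies is
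\[
O\big(\sqrt{NT}\,\log^{19}(2mT)\big).
\]
It holds with adversarial rewards, adversarial private contexts, hidden actions and private noise. Nothing is assumed about the reward that the team receives when it is miscoordinated. All players run the same rule, and their number enters only through the logarithm. As far as we know, this is the first $\sqrt T$ bound in this model for adversarial rewards with private noise, even for two players with two actions and no contexts.

When the contexts are common and take values in a finite set $\mathcal X$, the theorem gives the minimax regret $\widetilde\Theta(\sqrt{|\mathcal X|K^mT})$ against all policies (Corollary~\ref{cor:common}). In that setting, asymmetry in actions and rewards costs at most logarithmic factors.

Asymmetry in contexts has a real cost. Theorem~\ref{thm:lower} gives a lower bound of $\Omega(\sqrt{NT})$ for two players with two actions each, where a centralized learner pays $O(\sqrt{T\log N})$. The minimax regret with private contexts is therefore $\widetilde\Theta(\sqrt{NT})$.

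\paragraph{Related Works}
Information asymmetric bandits were introduced in \cite{chang2021}, and the case of private rewards with observed actions was treated in \cite{chang2023}. For linear rewards and random contexts, \cite{chang2025} states bounds of order $mK^{2m}\sqrt T\log T$ under reward asymmetry. There are extensions to metric spaces \cite{karthik2025,parada2026}, heavy tails \cite{feng2026} and Markov decision processes \cite{xu2026}. In the last of these, the bound under both asymmetries is of order $T^{2/3}$. All of these works assume a fixed environment. Adversarial joint rewards appear in \cite{ostman2023}, where the players observe the same reward and move consecutively, with actions observed along a graph.

In the collision model, players choose from one set of arms and receive nothing when they collide \cite{budzinski2020}. Its adversarial version was studied in \cite{bubeck2020}, and Gan \cite{gan2026} recently obtained $\sqrt T$ regret for it without collision information or shared randomness. There, a positive reward certifies that no collision took place, and this provides a communication channel. Our model has no such certificate, since the rewards are noisy and the adversary decides what a miscoordination looks like.

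A replicable algorithm \cite{impagliazzo2022,esfandiari2023} makes the same choices, with high probability, on independent samples. Players who run one with a common seed usually agree. Ahmadi, Bhandari and Blum \cite{ahmadi2024} give replicable full-information learners with sublinear regret for adversarially changing distributions. Our algorithm is not replicable: the players may disagree often, and they use the observed effect of a disagreement to limit its cost.

We borrow several tools. Rounding an estimate at a shared random threshold comes from replicable learning and is used for teams in \cite{parada2026}. Keeping one perturbation for the whole game follows \cite{kalai2005}. Our use of dyadic intervals is modeled on the tree mechanism of differential privacy \cite{dwork2010}. For a single learner, constant regret to one distinguished expert goes back to \cite{evendar2008,kapralov2011}. The orthogonality argument in our lower bound is familiar from statistical query theory \cite{blum1994}.

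\section{Preliminary}

There are $m$ players. Player $i$ has a set $\mathcal A_i$ of $K$ actions, and $\mathcal A=\mathcal A_1\times\cdots\times\mathcal A_m$ is the set of joint actions. Before play, an adversary fixes for every round $t\le T$ the contexts $\bm x_t=(x_t^1,\dots,x_t^m)$ and a function $\mu_t:\mathcal A\to[0,1]$. These are arbitrary, so $\mu_t$ may depend on the contexts in any way.

In round $t$, player $i$ sees $x_t^i$ and chooses $a_t^i$. The choices are simultaneous and form the joint action $\bm a_t$. Player $i$ then observes $r^i_{t,\bm a_t}$. The arrays $(r^i_{t,\bm a})_{i,\bm a}$ are independent across rounds and satisfy
\begin{equation}
r^i_{t,\bm a}\in[0,1],\qquad \E\, r^i_{t,\bm a}=\mu_t(\bm a).
\end{equation}
The dependence across players is arbitrary. This covers both a common reward and i.i.d.\ copies. The players know $m$ and $T$. They share a random seed, which is independent of the rewards and unknown to the adversary, and they cannot communicate during play.

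A \emph{joint policy} is a tuple $\bm\pi=(\pi^1,\dots,\pi^m)$, where $\pi^i$ maps the context of player $i$ to $\mathcal A_i$. Given a known class $\Pi$ of $N$ joint policies, the regret is
\begin{equation}
R_T=\max_{\bm\pi\in\Pi}\sum_{t=1}^T\mu_t(\bm\pi(\bm x_t))-\E\sum_{t=1}^T\mu_t(\bm a_t).
\end{equation}
Without contexts, $\Pi$ is the set of $K^m$ joint actions. Random contexts are covered by conditioning on them. The first three information structures below are those of \cite{chang2025}, and we add the fourth.

\medskip
\noindent\textbf{Problem A:} The contexts and rewards are common. The actions are hidden.

\noindent\textbf{Problem B:} The contexts are common and the actions are observed. The rewards are private.

\noindent\textbf{Problem C:} The contexts are common. The actions are hidden and the rewards are private.

\noindent\textbf{Problem D:} Each player sees only its own context, action and reward.
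\medskip

An algorithm for Problem D applies to the other three problems. In describing ours we assume $2\le N\le T=2^n$. This loses nothing: the bound is trivial if $N=1$ or $N>T$, and we may append rounds with $\mu_t\equiv0$. We put
\[
L=\lceil 20\ln(2mT)\rceil,\qquad\text{so that } L\ge28\text{ and } n+1\le L/10 .
\]
For a sequence $(g_t)$ and an interval $J$ of rounds we write $g(J)=\sum_{t\in J}g_t$. A \emph{$k$-block} is an interval of the form $\{j2^k+1,\dots,(j+1)2^k\}$. Every interval in $\{1,\dots,T\}$ is a disjoint union of at most $2n\le L$ blocks.

\subsection{Challenges in the Adversarial Setting}

Consider, as in \cite{chang2025}, two players who must choose between the joint actions $(1,1)$ and $(2,2)$ and who earn zero if they mismatch. A learner with regret $\sqrt T$ must react when the cumulative advantage of one action changes by about $\sqrt T$. The two private estimates of that advantage also differ by about $\sqrt T$. Two copies of a standard algorithm can therefore mismatch in a constant fraction of the rounds, even with the same seed. The players cannot settle the matter once, because the adversary can bring the two actions back to a tie many times.

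Signaling through the rewards is unreliable. A mismatch may be costly in one period, invisible in the next, and profitable in the third. Some players may have no influence on the reward for a long time.

Exploration is a further obstacle. Bandit algorithms reach $\sqrt T$ by exploring bad actions less often. Here the players would disagree about the exploration rates, and hence about which joint action a reward belongs to.

\section{Main Results}

We first set up a framework in which all sampling rates are fixed in advance. We then build the algorithm in three steps: a procedure that slightly beats the average of two strategies, one that competes with the better of the two, and a network that competes with all of $\Pi$. The proofs are in the supplementary material.

\subsection{Plans and Slots}

The seed consists of independent \emph{initial coins}, \emph{round coins} $\omega_t$ and \emph{selectors} $\alpha_t$. Let $\mathcal F_t$ be generated by the initial coins together with the round coins, selectors and reward arrays of rounds $1,\dots,t$.

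\begin{definition}
A \emph{plan} $X$ specifies for each round $t$ a joint action $X_t$. Its $i$th component is computed by player $i$ from $x_t^i$, $\omega_t$, the initial coins and its own past observations. The \emph{value} of $X$ is
\[
v_t(X)=\E[\mu_t(X_t)\mid\mathcal F_{t-1}],\qquad V_J(X)=\sum_{t\in J}v_t(X),\qquad V(X)=V_{[1,T]}(X).
\]
\end{definition}

Every joint policy is a plan. We build new plans from earlier ones in two ways.
\begin{itemize}
\item In a \emph{mixture}, a fresh round coin picks a plan uniformly from a list, and all players use it. The value of a mixture is the average of the values.
\item In a \emph{selection}, each player decides from its own past and the initial coins which earlier plan to \emph{follow} in the coming round, and takes its own component of that plan. If all players follow $X$, the value in that round is $v_t(X)$. Otherwise we know only that the value lies in $[0,1]$.
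\end{itemize}

The algorithm has finitely many \emph{slots}. Slot $\alpha$ holds a plan $X_\alpha$ and has a fixed rate $p_\alpha$, and the rates sum to one. In round $t$ the selector $\alpha_t$ is drawn from these rates, and the team plays the plan in slot $\alpha_t$. All plans are kept up to date whether or not they are played. For a plan $X$ held in slot $\alpha$, player $i$ forms the estimate
\begin{equation}\label{eq:estimate}
\widehat V^i_J(X)=\min\Big\{|J|,\ \frac1{p_\alpha}\sum_{t\in J}r^i_{t,\bm a_t}\,\I[\alpha_t=\alpha]\Big\}.
\end{equation}
\emph{All players estimate the same number $V_J(X)$, even when they are miscoordinated inside $X$ and nobody knows the joint action $X_t$.} A plan can thus monitor its own performance. For a signed sum of values, a hat and a superscript $i$ denote the same signed sum of the estimates of player $i$.

The next two procedures take two earlier plans $X^0,X^1$ and a rate $q\in[1/(8T^2),1/2]$. Each call creates its own slots and coins, and computes its estimates from those slots only. If it places a plan in several slots, it uses the first. We write $\bar X$ for the mixture of $X^0$ and $X^1$, and set
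\begin{equation}\label{eq:param1}
g_t=v_t(X^1)-v_t(X^0),\qquad p=\frac q{L^3},\qquad w_h=8\sqrt{\frac{2^hL}p},\qquad w=w_n,\qquad \rho=512L^3w .
\end{equation}
The number $w_h$ will bound the estimation error on intervals of length at most $2^h$.

\subsection{Beating the Average of Two Plans}

\begin{algorithm}[ht]
\caption{$\texttt{Edge}(X^0,X^1,q)$, as run by player $i$}\label{algo:edge}
\begin{algorithmic}[1]
\FOR{$k=1,\dots,n$}
\STATE Define two plans $U^{k,0},U^{k,1}$ by the next two lines. Let $\bar U^k$ be their mixture, and let
\[
g^k_t=v_t(U^{k,1})-v_t(U^{k,0}),\qquad d^k_t=v_t(U^{k,0})+v_t(U^{k,1})-v_t(X^0)-v_t(X^1).
\]
\STATE From the start of each $k$-block, follow $X^0$ in $U^{k,0}$ and $X^1$ in $U^{k,1}$.
\STATE \emph{Stop} as soon as the elapsed part $P$ of the block has $|\hat g^{k,i}(P)|>\rho/3$ or $|\hat d^{k,i}(P)|>w$. After stopping, follow $\bar X$ in both plans until the block ends.
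\FOR{$h=0,\dots,k-1$}
\STATE Define a plan $Z^{k,h}$ on each $(h+1)$-block, with halves $I$ and $I'$, by the next three lines. The block has its own initial coin $u$, uniform on $[-\rho,\rho]$.
\STATE On the first half $I$, follow $\bar U^k$.
\STATE If $\hat g^{k,i}(I)\le u$, follow $U^{k,0}$ throughout $I'$.
\STATE Otherwise follow $U^{k,1}$ until the elapsed part $P$ of $I'$ has $|\widehat V^i_P(Z^{k,h})-\widehat V^i_P(U^{k,1})|>w_h$, and follow $U^{k,0}$ for the rest of $I'$.
\ENDFOR
\ENDFOR
\STATE Form a list containing $X^0$, $X^1$, every $U^{k,0}$ and $U^{k,1}$, and $k-h$ copies of every $Z^{k,h}$. Pad it to length $L^3$ with copies of $\bar X$. Give each entry a slot of rate $p$.
\RETURN the mixture $Q$ of the list.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{algo:edge} bets, in every block, that the second half will continue the trend of the first. Ignoring the stopping rule, such a bet gains $g(I)g(I')/(2\rho)$ on average. A single bet can lose. However, the identity
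\[
2g(I)g(I')=g(I\cup I')^2-g(I)^2-g(I')^2
\]
makes the gains telescope over the scales into a sum of squares, up to a small term from single rounds.

A bet at scale $h$ depends on only $2^h$ rounds of noise, so the players disagree about it with probability at most $w_h/\rho$. If a disagreement moves the value by more than $2w_h$, every player notices, and all of them fall back to $U^{k,0}$. If it does not, it is nearly harmless. The stopping rule keeps the trends within the range of the coin $u$.

\begin{theorem}\label{thm:edge}
Let $\beta=1/(64L^4)$ and $D=11L^4\rho$. With probability at least $1-1/T$, the plan $Q$ of Algorithm~\ref{algo:edge} satisfies, simultaneously for all intervals $J$,
\begin{equation}\label{eq:edge}
V_J(Q)\ \ge\ V_J(\bar X)+\beta\,|g(J)|-D .
\end{equation}
\end{theorem}

The team therefore makes a small profit whenever the advantage of one plan over the other moves a long way, in either direction.

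\subsection{Competing with the Better of Two Plans}

We now turn this small profit into a regret bound. Set
\begin{equation}\label{eq:param2}
b=4D/\beta,\qquad W=2000\,b/\beta,\qquad H=W\ln W .
\end{equation}
Cut the real line into \emph{stripes} $[4bj,4b(j+1))$, $j\in\mathbb Z$, and color them cyclically with $0,\frac12,1$.

\begin{algorithm}[ht]
\caption{$\texttt{Gate}(X^0,X^1,q)$, as run by player $i$}\label{algo:gate}
\begin{algorithmic}[1]
\STATE Let $X^{1/2}=Q=\texttt{Edge}(X^0,X^1,q)$.
\STATE Draw an initial coin $\tau$ with density $e^{-|\tau-H|/W}/(2W)$. Define the zones
\[
\Omega_0=(-\infty,\tau],\qquad \Omega_{1/2}=[\tau,\tau+W],\qquad \Omega_1=[\tau+W,\infty).
\]
\STATE Define a plan $Y$, held in one slot of rate $p$, by the loop below. Write
\[
G_t=V_{[1,t]}(X^1)-V_{[1,t]}(X^0),\qquad \Phi_t=V_{[1,t]}(Y)-V_{[1,t]}(X^0).
\]
\FOR{$t=0,\dots,T-1$}
\STATE Call $s\in\{0,\frac12,1\}$ \emph{allowed} if $\widehat G^i_t$ is within distance $b$ of $\Omega_s$.
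\STATE Let $s$ be the color of $\widehat\Phi^i_t$ if that color is allowed, and the smallest allowed value otherwise.
\STATE Follow $X^s$ in round $t+1$.
\ENDFOR
\RETURN $Y$.
\end{algorithmic}
\end{algorithm}

When $G_t$ is far from the zone boundaries, only one plan is allowed and the players agree. Near a boundary they may disagree. If the disagreement is costly, $\Phi_t$ falls until it enters a stripe whose color is allowed for everyone. There the players agree again, and $\Phi_t$ cannot cross that stripe unless $G_t$ moves.

To make the team lose repeatedly, the adversary must therefore move $G_t$ back and forth across a boundary. Since it does not know $\tau$, such a movement is much more likely to fall inside the wide middle zone, where $Q$ profits from it. The parameters are chosen so that the expected profit covers the expected loss.

\begin{theorem}\label{thm:gate}
There is an absolute constant $C_0\ge1$ such that, with $B(q)=C_0L^{18}\sqrt{T/q}$, the plans of Algorithm~\ref{algo:gate} satisfy
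\[
\E V(Y)\ge \E V(X^0)-4,\qquad \E V(Y)\ge \E V(X^1)-B(q),\qquad \E V(Q)\ge \E V(\bar X)-B(q).
\]
\end{theorem}

The loss against the first input is a constant that does not depend on $q$. This allows us to use gates with very small rates.

\subsection{Asymmetry in Both Rewards and Actions}

Since the rates are fixed, we cannot explore a bad policy less often as time passes. Instead, we replace each policy by a plan that is almost as good as that policy and is also not much worse than the best one. The new plan is safe enough to be sampled at twice the rate. This gives better estimates, and the step can be repeated.

\begin{algorithm}[ht]
\caption{\texttt{Team} for Problems A, B, C and D}\label{algo:team}
\begin{algorithmic}[1]
\STATE Let $X_{0,\bm\pi}=\bm\pi$ for every $\bm\pi\in\Pi$.
\FOR{layers $j=0,\dots,n$}
\STATE Set $q_j=2^{j-n}/(8N)$.
\STATE Combine the $N$ plans $X_{j,\bm\pi}$ by a balanced binary tree of gates with rate $q_j$. Let $X_j^*$ be the output of the root.
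\STATE If $j<n$, let $X_{j+1,\bm\pi}=\texttt{Gate}(X_{j,\bm\pi},X_j^*,q_j)$ for every $\bm\pi\in\Pi$.
\ENDFOR
\STATE Give all the remaining rate to one more slot, which holds $X_n^*$.
\STATE In each round $t$, every player takes its component of the plan in slot $\alpha_t$.
\end{algorithmic}
\end{algorithm}

All layers run at the same time. A gate uses total rate $q_j+q_j/L^3\le2q_j$, and a layer has at most $2N$ gates. The gates therefore use total rate at most $\sum_j4Nq_j<1$. Each player performs $N\,\mathrm{polylog}(mT)$ operations and policy evaluations per round.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, in Problem D, for every class of $N$ joint policies and every sequence of contexts and reward functions, Algorithm~\ref{algo:team} has
\begin{equation}
R_T\le C\sqrt{NT}\,\log^{19}(2mT).
\end{equation}
\end{theorem}

With common contexts this matches the centralized rate.

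\begin{corollary}\label{cor:common}
Suppose the contexts are common and lie in a finite set $\mathcal X$, and let $\Pi$ contain all maps from $\mathcal X$ to $\mathcal A$. If $K\ge2$ and $T\ge|\mathcal X|K^m$, the minimax regret of each of Problems A, B and C is $\widetilde\Theta(\sqrt{|\mathcal X|K^mT})$. Without contexts it is $\widetilde\Theta(\sqrt{K^mT})$.
\end{corollary}

\subsection{Asymmetry in Contexts}

A centralized learner who sees all the contexts can run \texttt{Exp4}, whose regret is $O(\sqrt{K^mT\log N})$ \cite{auer2002}. One might hope to replace $N$ by $\log N$ in Theorem~\ref{thm:main} when $K$ and $m$ are small. With private contexts this is impossible.

\begin{theorem}\label{thm:lower}
Let $m=K=2$ and $32\le N\le T$. There is a class of $N$ joint policies such that every algorithm for Problem D has
\begin{equation}
R_T\ge\sqrt{NT}/150
\end{equation}
on some sequence of contexts and reward functions. This holds even with a shared seed and with common, noiseless rewards.
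\end{theorem}

The bound extends to all $m,K\ge2$ by duplicating actions and adding players who do not affect the reward. Hence Theorem~\ref{thm:main} is optimal up to its logarithmic factor.

\section{Conclusions and Future Work}

A team whose members see only their own contexts, actions and noisy rewards can compete with the best of $N$ joint policies on arbitrary reward sequences, and the minimax regret is $\widetilde\Theta(\sqrt{NT})$. Neither stationarity nor rare ties are needed for coordination. A disagreement that matters is visible to every player, and the fluctuations that cause repeated disagreements can be made to pay for them.

We have not optimized the constants or the logarithmic exponent, and they are too large for practical use. Three questions remain open. The first is whether the shared seed can be removed, as it was in the collision model \cite{gan2026}. The second is the rate against an adaptive adversary, who could learn the coins $u$ and $\tau$. The third concerns common contexts and large structured classes, such as linear policies. Theorem~\ref{thm:lower} does not apply there, and $\sqrt T$ regret with polylogarithmic dependence on $N$ may be possible under adversarial rewards.

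\section{Supplementary Material}

\subsection{Concentration Lemmas}

We use the inequalities of Freedman \cite{freedman1975} and Hoeffding \cite{hoeffding1963} in the following forms.

\begin{lemma}\label{lem:conc}
Let $x>0$.
\begin{enumerate}[label=(\alph*)]
\item If the $\eta_t$ are martingale differences with $|\eta_t|\le c$, and their conditional variances sum to at most $v$, then $\Prob(|\sum_t\eta_t|\ge x)\le2\exp\big(-x^2/(2v+2cx/3)\big)$.
\item If the $\xi_j$ are independent and $|\xi_j|\le c_j$, then $\Prob\big(\sum_j(\xi_j-\E\xi_j)\le-x\big)\le\exp\big(-x^2/(2\sum_jc_j^2)\big)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:estimate}
Fix a player $i$, an interval $J$, and a slot $\alpha$ of rate $p$ that holds $X$. With probability at least $1-2e^{-L}$,
\[
|\widehat V_J^i(X)-V_J(X)|\le2\sqrt{L|J|/p}.
\]
\end{lemma}
\begin{proof}
Both numbers lie in $[0,|J|]$, so the claim is trivial if $|J|\le L/p$. Suppose $|J|>L/p$. The selector, the round coin and the reward array of round $t$ are independent of each other and of $\mathcal F_{t-1}$. Hence
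\[
\eta_t=p^{-1}r^i_{t,X_t}\I[\alpha_t=\alpha]-v_t(X)
\]
is a martingale difference. Its absolute value and its conditional variance are at most $1/p$. Apply Lemma~\ref{lem:conc}(a) with $x=2\sqrt{L|J|/p}\le2|J|$. The exponent has absolute value at least $4L/(2+4/3)\ge L$. The truncation in \eqref{eq:estimate} can only reduce the error.
\end{proof}

\subsection{Proofs of Main Theorems}

Until the proof of Theorem~\ref{thm:main} we fix one call of \texttt{Gate} and the call of \texttt{Edge} inside it.

We first record an independence property. An observation made in a slot that holds $X$ equals $r^i_{t,X_t}$, whatever the other plans are doing. The plans $X^0,X^1,U^{k,0},U^{k,1}$ never follow $Z^{k',h}$, $Q$ or $Y$, and never use the slots of those plans or of later gates. By induction on the round, their actions and values do not depend on the coins $u$ and $\tau$ of this call. Therefore
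\begin{equation}\label{eq:indep}
\text{the sequences $g,g^1,\dots,g^n$ are independent of the coins $u$ and $\tau$.}
\end{equation}
This uses the fact that the adversary is oblivious.

Next we define the good event. Fix $h<k$. We call an $(h+1)$-block, with halves $I,I'$ and coin $u$, a \emph{pair}. For a pair, let $M$ be the maximum of $|g^k(\cdot)|$ over the subintervals of $I'$, and put
\begin{equation}\label{eq:xi}
\xi=\tfrac12\,g^k(I')\sign\big(g^k(I)-u\big)-3(M+w_h)\,\I\big[|g^k(I)-u|\le w_h\big].
\end{equation}
For an interval $J$, the symbol $\sum_J$ denotes a sum over the pairs contained in $J$, and $\sigma^2=\sum_J(M+w_h)^2$. Let $E$ be the event that both of the following hold.
\begin{enumerate}[label=(E\arabic*)]
\item The bound of Lemma~\ref{lem:estimate} holds for all players, all intervals and all $L^3+1$ slots of the call.
\item For all $k,h$ and $J$, we have $\sum_J\big(\xi-\E[\xi\mid g^k]\big)\ge-6\sqrt L\,\sigma$.
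\end{enumerate}
Given the sequence $g^k$, the variables $\xi$ of different pairs are independent by \eqref{eq:indep}, and $|\xi|\le4(M+w_h)$. By Lemma~\ref{lem:conc}(b), each inequality in (E2) fails with probability at most $e^{-L}$. A union bound gives
\begin{equation}\label{eq:good}
\Prob(E^c)\le5L^3mT^2e^{-L}\le1/T,
\end{equation}
because $5L^3\le e^{L/2}$ for $L\ge28$ and $e^{-L/2}\le(2mT)^{-10}$. On $E$, every player estimates any signed sum of at most four values, over an interval of length at most $2^h$, to within $w_h$.

The next lemma describes the stopping rule. For $k\ge1$, call a $k$-block \emph{active} if $|g^k(P)|\ge\rho/4$ for some prefix $P$ of it. Single rounds are inactive by convention.

\begin{lemma}\label{lem:stop}
On $E$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item Every prefix $P$ of a $k$-block has $|g^k(P)|\le\rho/2$ and $|d^k(P)|\le3w$. Hence every interval $I$ inside a $k$-block has $|g^k(I)|\le\rho$ and $|d^k(I)|\le6w$.
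\item In an inactive $k$-block with $k\ge1$, we have $g^k_t=g_t$ and $d^k_t=0$ in every round. Hence every inactive block $I$ has $|g(I)|\le\rho/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Once a prefix has $|g^k(P)|>\rho/3+w$ or $|d^k(P)|>2w$, every player has stopped. For the rest of the block both plans coincide with $\bar X$, so $g_t^k=d_t^k=0$. Since $|g^k_t|\le1$ and $|d^k_t|\le2$, all prefixes satisfy $|g^k(P)|\le\rho/3+w+1\le\rho/2$ and $|d^k(P)|\le2w+2\le3w$.

(b) As long as nobody has stopped, $g^k_t=g_t$ and $d_t^k=0$. Every player then has $|\hat d^{k,i}(P)|\le w$ and $|\hat g^{k,i}(P)|\le\rho/4+w\le\rho/3$. By induction, nobody stops in the block. For a single round, $|g_t|\le1\le\rho/4$.
\end{proof}

We now turn to the bets. Let $y^{k,h}_t=v_t(Z^{k,h})-v_t(\bar U^k)$.

\begin{lemma}\label{lem:bet}
On $E$, every pair satisfies $y^{k,h}(I\cup I')\ge\xi$, and $|y^{k,h}(\cdot)|\le4\rho$ on every subinterval of the pair.
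\end{lemma}
\begin{proof}
On $I$ we have $y_t^{k,h}=0$. Let $P$ be a prefix of $I'$. Let $P'$ be the shortest prefix of $P$ with $|V_{P'}(Z^{k,h})-V_{P'}(U^{k,1})|>2w_h$, and let $P'=P$ if there is none. In both cases this difference is at most $2w_h+1\le3w_h$, and every player follows $U^{k,0}$ on $P\setminus P'$. The values of $U^{k,1}$ and $U^{k,0}$ differ from that of $\bar U^k$ by $g^k_t/2$ and $-g_t^k/2$. Thus
\[
\Big|y^{k,h}(P)-\tfrac12g^k(P')+\tfrac12g^k(P\setminus P')\Big|\le3w_h ,
\]
and so $|y^{k,h}(P)|\le M+3w_h\le2\rho$ by Lemma~\ref{lem:stop}(a). Taking the difference of two prefixes proves the second claim. If $|g^k(I)-u|\le w_h$, it also gives $y^{k,h}(I')\ge-M-3w_h\ge\xi$.

If $g^k(I)<u-w_h$, all players follow $U^{k,0}$ on $I'$. If $g^k(I)>u+w_h$, all players start with $U^{k,1}$. While they all follow it, the monitored difference is zero and its estimates are at most $w_h$ in absolute value, so nobody leaves. In both cases $y^{k,h}(I')=\xi$.
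\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
We show that \eqref{eq:edge} holds on $E$. Fix $J$, and at first also fix $k$. For $0\le h\le k$, let $S_h$ be the sum of $g^k(I)^2$ over the $h$-blocks $I\subseteq J$, and let $S=S_0+\dots+S_k$. Let $\nu_k$ be the number of active $k$-blocks contained in $J$.

Any interval $J'$ is a disjoint union of at most $L$ blocks. By Cauchy--Schwarz, $g^k(J')^2$ is at most $L$ times the sum of $g^k(I)^2$ over the blocks $I\subseteq J'$. Applying this inside each pair, and inside each active $k$-block, gives
\begin{equation}\label{eq:squares}
\sum\nolimits_JM^2\le LS\quad\text{for each }h<k,\qquad\qquad \frac{\nu_k\rho^2}{16}\le LS .
\end{equation}

\emph{One scale of bets.} Fix $h<k$. Since $|g^k(I)|\le\rho$, the sign in \eqref{eq:xi} has conditional mean $g^k(I)/\rho$. The indicator has conditional mean at most $w_h/\rho$. The halves of the pairs in $J$ are distinct $h$-blocks in $J$, so $\sum_J2g^k(I)g^k(I')\ge S_{h+1}-S_h$. Also $\sum_Jw_h^2\le w^2$. By Cauchy--Schwarz,
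\[
\sum\nolimits_J\E[\xi\mid g^k]\ \ge\ \frac{S_{h+1}-S_h}{4\rho}-\frac{3\sigma w}\rho\ \ge\ \frac{S_{h+1}-S_h}{4\rho}-\sigma .
\]
By \eqref{eq:squares}, $\sigma\le\sqrt{LS}+w$. At most two pairs meet $J$ without being contained in it. Lemma~\ref{lem:bet} and (E2) now give
\begin{equation}\label{eq:onescale}
y^{k,h}(J)\ \ge\ \frac{S_{h+1}-S_h}{4\rho}-7\sqrt L\,\sigma-8\rho\ \ge\ \frac{S_{h+1}-S_h}{4\rho}-7L\sqrt S-9\rho .
\end{equation}

\emph{All scales for one $k$.} The list has $n_k=2+k(k+1)/2\le L^2$ entries with index $k$. Let $\Gamma_k$ be the sum of $V_J(X)-V_J(\bar X)$ over these entries $X$. Since $v_t(\bar U^k)-v_t(\bar X)=d_t^k/2$,
\[
\Gamma_k=\sum_{h<k}(k-h)\,y^{k,h}(J)+\frac{n_k}2\,d^k(J).
\]
At most two $k$-blocks meet $J$ without being contained in it, so Lemma~\ref{lem:stop} gives $d^k(J)\ge-3w\nu_k-12w$. Summation by parts gives
\[
\sum_{h<k}(k-h)(S_{h+1}-S_h)=S-(k+1)S_0\ge S-LT .
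\]
Combining these with \eqref{eq:onescale},
\[
\Gamma_k\ \ge\ \frac{S-LT}{4\rho}-7L^3\sqrt S-9L^2\rho-L^2w(2\nu_k+6).
\]
By the AM--GM inequality, $7L^3\sqrt S\le S/(8\rho)+98L^6\rho$. Since $T\le w^2$ and $w\le\rho$, we also have $LT/(4\rho)+9L^2\rho+6L^2w\le2L^6\rho$. Using \eqref{eq:squares} and $2L^2w=\rho/(256L)$, we obtain
\begin{equation}\label{eq:gamma}
\Gamma_k\ \ge\ \frac S{8\rho}-2L^2w\nu_k-100L^6\rho\ \ge\ \frac{\nu_k\rho}{256L}-100L^6\rho .
\end{equation}

\emph{Summing over $k$.} Let $\nu=\sum_k\nu_k$. Write $J$ as a disjoint union of at most $L$ blocks, and repeatedly split an active block into its halves. This ends with a partition of $J$ into at most $L+\nu$ inactive blocks. By Lemma~\ref{lem:stop}(b), $|g(J)|\le(L+\nu)\rho/4$. The entries $X^0$, $X^1$ and $\bar X$ of the list contribute zero in total to $V_J(Q)-V_J(\bar X)$. Since $n\le L/10$, \eqref{eq:gamma} gives
\[
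L^3\big(V_J(Q)-V_J(\bar X)\big)=\sum_{k=1}^n\Gamma_k\ \ge\ \frac{\nu\rho}{256L}-10L^7\rho\ \ge\ \frac{|g(J)|}{64L}-11L^7\rho .
\]
Dividing by $L^3$ proves \eqref{eq:edge}.
\end{proof}

To analyze the gate we cut time into \emph{legs} $(t_j,t_{j+1}]$. Let $t_0=0$. Let $t_{j+1}$ be the first $t>t_j$ with $|G_t-G_{t_j}|\ge b/2$, or $T$ if there is none. The legs depend only on the sequence $g$. Define
\[
\Psi(z)=\tfrac12(z-\tau)^++\tfrac12(z-\tau-W)^+ .
\]
This function is $1$-Lipschitz and has slope $s$ on $\Omega_s$. Let
\[
\Delta_j=\big(\Phi_{t_{j+1}}-\Phi_{t_j}\big)-\big(\Psi(G_{t_{j+1}})-\Psi(G_{t_j})\big).
\]
Call leg $j$ \emph{clear} if $G_{t_j}$ is at distance more than $2b$ from both $\tau$ and $\tau+W$.

\begin{lemma}\label{lem:leg}
On $E$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item Every leg has $\Delta_j\ge-17b$.
\item A clear leg with $G_{t_j}\in\Omega_0\cup\Omega_1$ has $\Delta_j=0$.
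\item A clear leg with $G_{t_j}\in\Omega_{1/2}$, other than the last leg, has $\Delta_j\ge\beta b/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $s$ with $G_{t_j}\in\Omega_s$. For $t_j\le t\le t_{j+1}$ we have $|G_t-G_{t_j}|\le b/2+1$, and hence $|\widehat G_t^i-G_{t_j}|\le b$. So $s$ is allowed for every player throughout the leg. Moreover, for every interval $J$,
\begin{equation}\label{eq:slope}
V_J(X^s)-V_J(X^0)-s\,g(J)\quad
\begin{cases}
=0&\text{if }s\in\{0,1\},\\
\ge\beta|g(J)|-D&\text{if }s=\frac12,
\end{cases}
\end{equation}
where the second case is \eqref{eq:edge}.

(a) The function $\Psi(G_t)$ changes by at most $b$ on the leg, so it suffices to show that $\Phi_{t_{j+1}}\ge\Phi_{t_j}-16b$. Suppose not. The colors have period $12b$, so $[\Phi_{t_{j+1}},\Phi_{t_j}]$ contains a whole stripe $[c,c+4b)$ of color $s$. Let $t''$ be the first time after $t_j$ with $\Phi_{t''}\le c+w$. Let $t'-1\ge t_j$ be the last time before $t''$ with $\Phi_{t'-1}\ge c+4b-w$. Since $\Phi$ moves by at most $1$ per round,
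\[
\Phi_{t''}-\Phi_{t'}\le-4b+2w+1<-2b .
\]
For $t'\le t<t''$ we have $c+w<\Phi_t<c+4b-w$, so every estimate $\widehat\Phi^i_t$ has color $s$. All players therefore follow $X^s$ on $J=(t',t'']$. By \eqref{eq:slope},
\[
\Phi_{t''}-\Phi_{t'}\ge-|g(J)|-D\ge-(b+2)-D\ge-2b,
\]
which is a contradiction.

(b) and (c) On a clear leg, $s$ is the only allowed value for every player, and $G_t$ stays in $\Omega_s$. So $\Delta_j$ equals the left side of \eqref{eq:slope}, with $J$ the leg. This proves (b). If the leg is not the last, then $|g(J)|\ge b/2$. Since $D=\beta b/4$, this proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gate}]
For each leg other than the last, let $\delta_j$ be the lower bound from Lemma~\ref{lem:leg}. That is, $\delta_j=-17b$ if the leg is not clear, $\delta_j=\beta b/4$ if it is clear and starts in $\Omega_{1/2}$, and $\delta_j=0$ otherwise. If $\tau>G_T+W$, the last leg is clear and starts in $\Omega_0$. Summing over the legs shows that, on $E$,
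\[
\Phi_T\ \ge\ \Lambda:=\Psi(G_T)-\Psi(0)+\sum_j\delta_j-17b\,\I[\tau\le G_T+W].
\]
There are at most $2T/b$ legs other than the last, so $\Lambda\le2T$ always. Also $\Phi_T\ge-T$. By \eqref{eq:good},
\begin{equation}\label{eq:lambda}
\E\Phi_T\ge\E\Lambda-3 .
\end{equation}

We bound $\E\Lambda$ conditionally on the sequence $g$. By \eqref{eq:indep}, this leaves the law of $\tau$ unchanged. We write $\E_\tau$ and $\Prob_\tau$ for the conditional expectation and probability. The density $f$ of $\tau$ satisfies
\begin{equation}\label{eq:density}
f(\tau')\le e^{|\tau'-\tau|/W}f(\tau)\qquad\text{for all }\tau,\tau'.
\end{equation}

Fix a leg other than the last, and let $z=G_{t_j}$. The values of $\tau$ with $\delta_j=-17b$ form a set of length $8b$. Those with $\delta_j=\beta b/4$ form an interval of length $W-4b\ge0.99W$. Both sets lie in $[z-W-2b,z+2b]$. If $f_0$ is the minimum of $f$ on this interval, then $f\le3f_0$ on it by \eqref{eq:density}. Hence
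\[
\E_\tau\delta_j\ \ge\ f_0\Big(0.99W\cdot\frac{\beta b}4-3\cdot8b\cdot17b\Big)=f_0\,(495-408)\,b^2\ \ge\ 0 .
\]
Next, $\E_\tau\Psi(0)\le\E(-\tau)^+=\frac W2e^{-H/W}=\frac12$. Therefore
\begin{equation}\label{eq:last}
\E_\tau\Lambda\ \ge\ \E_\tau\Psi(G_T)-17b\,\Prob_\tau(\tau\le G_T+W)-\tfrac12 .
\end{equation}

For the first claim, \eqref{eq:density} gives
\[
\E_\tau\Psi(G_T)\ \ge\ \frac W2\,\Prob_\tau(\tau\le G_T-W)\ \ge\ \frac W{2e^2}\,\Prob_\tau(\tau\le G_T+W).
\]
Since $W/(2e^2)\ge17b$, \eqref{eq:lambda} and \eqref{eq:last} give $\E\Phi_T\ge-4$.

For the second claim we use $\Psi(G_T)\ge G_T-\tau-W/2$ and $\E\tau=H$. They give
\[
\E\Phi_T\ \ge\ \E G_T-H-W/2-17b-4\ \ge\ \E G_T-2H,
\]
that is, $\E V(Y)\ge\E V(X^1)-2H$.

For the third claim, Theorem~\ref{thm:edge} gives $\E V(Q)\ge\E V(\bar X)-D-1\ge\E V(\bar X)-2H$.

Finally, $w=8L^2\sqrt{T/q}$. By \eqref{eq:param1} and \eqref{eq:param2}, the numbers $\rho,D,b,W$ are absolute constants times $\sqrt{T/q}$ times $L^5,L^9,L^{13},L^{17}$ respectively. Since $q\ge1/(8T^2)$, we have $\ln W=O(L)$. Thus $2H\le B(q)$ for a suitable $C_0$.
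\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bm\pi^*$ be a best policy, and put $\Reg(X)=V(\bm\pi^*)-\E V(X)$. The selector $\alpha_t$ is independent of $\mathcal F_{t-1}$ and $\omega_t$, so
\begin{equation}\label{eq:slots}
R_T=\sum_\alpha p_\alpha\Reg(X_\alpha).
\end{equation}
Since $Q$ is the mixture of its list, the slots of a gate of rate $q$ contribute exactly $q\Reg(Q)+p\Reg(Y)$ to this sum.

Let $B_j=B(q_j)$. Then $B_j=\sqrt2B_{j+1}$, $B_j\ge4$ and $B_0\ge T$. By Theorem~\ref{thm:gate}, every gate in layer $j$ satisfies
\begin{align}
\Reg(Y)&\le\min\{\Reg(X^0)+4,\ \Reg(X^1)+B_j\},\label{eq:Y}\\
\Reg(Q)&\le\max\{\Reg(X^0),\Reg(X^1)\}+B_j.\label{eq:Q}
\end{align}

The first bound in \eqref{eq:Y} gives $\Reg(X_{j,\bm\pi^*})\le4j$ for every $j$. The tree in layer $j$ has depth at most $n$. Applying \eqref{eq:Y} along the path from $X_{j,\bm\pi^*}$ to the root gives
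\[
\Reg(X_j^*)\le4j+nB_j\le2LB_j .
\]
The second bound in \eqref{eq:Y} then gives $\Reg(X_{j+1,\bm\pi})\le3LB_j\le5LB_{j+1}$ for \emph{every} $\bm\pi\in\Pi$. Also $\Reg(X_{0,\bm\pi})\le T\le5LB_0$. So all inputs of layer $j$ have regret at most $5LB_j$.

A path through a layer meets at most $n+1\le L$ gates. By \eqref{eq:Y} and \eqref{eq:Q}, the plans $Y$ and $Q$ of every gate in layer $j$ have regret at most $6LB_j$. The slots of that layer have total rate at most $4Nq_j=2^{j-n}/2$. Adding the final slot, \eqref{eq:slots} yields
\[
R_T\ \le\ \sum_{j=0}^n\frac{2^{j-n}}2\cdot6LB_j+2LB_n
\ =\ 3LB_n\sum_{j=0}^n2^{(j-n)/2}+2LB_n\ \le\ 13\,C_0L^{19}\sqrt{8NT}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:common}]
Let $T_x$ be the number of rounds with context $x$. Split these rounds into consecutive epochs of lengths $1,2,4,\dots$, which all players can do because the contexts are common. In each epoch, run a fresh copy of the algorithm of Theorem~\ref{thm:main} on the $K^m$ constant policies. An unfinished epoch is covered by imagining that its remaining rounds have zero rewards. The regret is $\widetilde O(\sum_x\sqrt{K^mT_x})$, which is $\widetilde O(\sqrt{|\mathcal X|K^mT})$ by Cauchy--Schwarz.

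For the lower bound we use \cite[Theorem 5.1]{auer2002}: for $N\ge2$ actions and $T'$ rounds, there is a distribution over reward sequences under which every single-player algorithm has expected regret at least $\min\{\sqrt{NT'},T'\}/20$. Give each context $T'=\lfloor T/|\mathcal X|\rfloor$ rounds and an independent sequence from this distribution, with $N=K^m$ and no observation noise. Set the rewards of any remaining rounds to zero. A single player can simulate the team, so the regret is $\Omega(\sqrt{|\mathcal X|K^mT})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In this proof the player index is a subscript. The actions are $\pm1$, and the contexts lie in $\{\pm1\}^N$. Under policy $k\in\{1,\dots,N\}$, each player plays coordinate $k$ of its own context. Put
\[
\kappa=16T/N,\qquad \epsilon=1/(8\sqrt{2\kappa})<1/2 .
\]
The contexts $x_{i,t}$ are independent and uniform. Under the law $\Prob_k$, the common reward in round $t$ is Bernoulli with mean
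\[
\tfrac12+\epsilon\,z_{1,t}z_{2,t},\qquad\text{where } z_{i,t}=a_{i,t}\,x_{i,t}(k).
\]
Policy $k$ has mean reward $\frac12+\epsilon$. If the rewards of all four joint actions are drawn in advance, $\Prob_k$ becomes a distribution over oblivious sequences with noiseless feedback. It therefore suffices to bound the regret against policy $k$ under $\Prob_k$, averaged over $k$. By conditioning on all the randomness of the players, we may assume that the algorithm is deterministic.

Let $\mathcal H_{i,t}$ be the contexts and rewards seen by player $i$ up to round $t$. Its action is a function $a_{i,t}(\mathcal H_{i,t-1},x_{i,t})$. Define
\[
c_{i,t}(k)=2^{-N}\sum_{x\in\{\pm1\}^N}a_{i,t}(\mathcal H_{i,t-1},x)\,x(k),\qquad s_{i,t}(k)=\sum_{t'\le t}c_{i,t'}(k)^2 .
\]
These are functions of $\mathcal H_{i,t-1}$. The coordinate functions are orthonormal, so Bessel's inequality gives $\sum_ks_{i,T}(k)\le T$.

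Let $F_k$ be the event that $s_{i,T}(k)\le\kappa$ for both players. Given both histories, the expected reward in round $t$ is $\frac12+\epsilon c_{1,t}(k)c_{2,t}(k)$. Since $|c_{i,t}(k)|\le1$ and $\kappa\le T/2$, Cauchy--Schwarz shows that the regret against policy $k$ is
\begin{equation}\label{eq:lb}
\epsilon\,\E_k\sum_{t=1}^T\big(1-c_{1,t}(k)c_{2,t}(k)\big)\ \ge\ \epsilon(T-\kappa)\Prob_k(F_k)\ \ge\ \frac{\epsilon T}2\,\Prob_k(F_k).
\end{equation}

To bound $\Prob_k(F_k)$, we turn the signal off once either player exceeds the budget $\kappa$. Let $\chi_{i,t}=\I[s_{i,t}(k)\le\kappa]$. Let $\Prob'_k$ be the law under which the mean reward is $\frac12+\epsilon\chi_{1,t}\chi_{2,t}z_{1,t}z_{2,t}$. Along a trajectory in $F_k$ all the $\chi_{i,t}$ equal $1$, so $\Prob_k(F_k)=\Prob_k'(F_k)$.

Let $\Prob_0$ be the law under which all rewards are fair coins. Under $\Prob'_k$, given $\mathcal H_{1,t-1}$ and $x_{1,t}$, the reward is Bernoulli with mean
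\[
\tfrac12+\epsilon\,\chi_{1,t}z_{1,t}\,\E'_k\big[\chi_{2,t}c_{2,t}(k)\mid\mathcal H_{1,t-1}\big].
\]
The relative entropy of $\mathrm{Bernoulli}(\frac12+\gamma)$ from a fair coin is at most $4\gamma^2$. By the chain rule and Jensen's inequality, the law of $\mathcal H_{1,T}$ under $\Prob_k'$ has relative entropy from its law under $\Prob_0$ at most
\[
4\epsilon^2\,\E'_k\sum_{t=1}^T\chi_{2,t}\,c_{2,t}(k)^2\ \le\ 4\epsilon^2\kappa .
\]
By Pinsker's inequality, these two laws are within total variation distance $\epsilon\sqrt{2\kappa}=1/8$. The same holds for $\mathcal H_{2,T}$.

On every trajectory, at most $T/\kappa=N/16$ indices $k$ have $s_{i,T}(k)>\kappa$. Hence, for each player,
\[
\frac1N\sum_k\Prob_k'\big(s_{i,T}(k)>\kappa\big)\ \le\ \frac1N\sum_k\Prob_0\big(s_{i,T}(k)>\kappa\big)+\frac18\ \le\ \frac3{16}.
\]
It follows that $\frac1N\sum_k\Prob_k(F_k)\ge5/8$. By \eqref{eq:lb}, the average regret is at least
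\[
\frac{5\epsilon T}{16}=\frac{5\sqrt{NT}}{128\sqrt{32}}\ \ge\ \frac{\sqrt{NT}}{150}.\qedhere
\]
\end{proof}

\end{document}
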